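# Nesterov acceleration fast-forwards the late embedding stage of t-SNE in the large-sample limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies accelerated t-SNE during its nonlinear embedding stage. We take the large-sample limit with sparse affinities, a step size proportional to the sample size, and an initialization that keeps neighbors close. Nesterov's accelerated gradient method (NAG) is represented by its high-resolution differential equation. The initial positions and velocities are assumed to have a bounded joint density and finite second moments.

We prove that the picture converges point by point: the positions, divided by a radius $\ell(t)$, have a limit. For gradient descent $\ell=\sqrt t$. For NAG the radius solves $\ddot\ell+3\dot\ell/t=1/(2\ell)$ and is asymptotic to $t/\sqrt6$. Our main theorem concerns NAG switched on, almost from rest, when gradient descent has reached a large radius $\ell_0$. At all later times the accelerated embedding then agrees with the gradient-descent embedding of the same radius, up to a relative root-mean-square error $O((\log\ell_0)^{-1/10})$. The proof rests on a quantitative hidden convexity of the t-SNE repulsion and on entropy production by Nesterov's look-ahead step.

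## 1 Introduction

t-distributed stochastic neighbor embedding (t-SNE) (van der Maaten & Hinton, 2008) draws a data set in the plane by descending a non-convex objective. An early exaggeration (EE) stage is followed by an embedding stage, during which the picture grows to its final size. Since the objective is non-convex, an accelerated optimizer could change the picture as well as the running time.

Iwasaki & Hino (2025) asked whether the momentum method (MM) and NAG (Nesterov, 1983) preserve the structure found by gradient descent (GD). Extending Cai & Ma (2022), they solved the linearized EE dynamics with exponentials and Bessel functions. They left the embedding stage open.

The linearization requires the whole embedding to be much smaller than the width of the Cauchy kernel. In the embedding stage it becomes much larger. Points that carry momentum can then pass through one another, and a slow drift can rearrange the picture even when its density has settled. We show that, in the large-sample limit, the total remaining rearrangement tends to zero.

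### 1.1 Contributions

All results concern the continuous-time flows of Section 3, under the conditions of Section 4, with $n\to\infty$ before $t\to\infty$.

- NAG, switched on at a large radius with a small non-degenerate velocity, reproduces the GD embedding point by point, uniformly in time and quadratically faster. [Theorem 7.3]
- The rescaled positions converge under GD, MM and NAG, with a rate. One scalar equation describes the growth, as the Bessel equation does for each mode in the EE stage. [Theorems 6.1, 7.2]
- The t-SNE repulsion satisfies a convexity inequality. For large configurations without fine-scale clumps, its error is $O((\log\ell)^{-6/5})$. An exponent above $1$ is what makes the drift summable. [Proposition 5.1, Theorem 5.2]
- Nesterov's look-ahead produces phase-space entropy whenever such clumps are present, so they cannot persist. [Lemma 5.3]

All proofs are in the Appendix.

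### 1.2 Key takeaways for t-SNE users

In this regime the late embedding stage magnifies an essentially fixed picture. Accelerating it is safe, and $k$ iterations of NAG correspond asymptotically to $k^2/6$ iterations of GD with the same step size.

The guarantee is asymptotic and its rate is logarithmic. It does not cover independent random initialization of the points, or runs so long that the finite sample size matters. We do not claim that NAG and GD give the same picture when acceleration begins at a small radius.

## 2 Related work

### 2.1 Dynamics of t-SNE

The clustering guarantees of Linderman & Steinerberger (2019), Arora et al. (2018) and Cai & Ma (2022) concern embeddings of small diameter. For fixed $n$, Jeong & Wu (2024) and Weinkove (2024) bound the diameter along the gradient flow. Weinkove also asks whether the rescaled points converge. Theorem 6.1 answers the large-sample counterpart of that question.

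### 2.2 Large-sample limits

Auffinger & Fletcher (2023) study minimizers when the perplexity is proportional to $n$. For sparse graphs, Murray & Pickarski (2024) observed that the attraction vanishes on regular maps, and Proposition 4.1 is a dynamical form of their observation. Calder et al. (2026) identify the rescaled planar repulsion with $\log\int\rho^2$ and note the connection with the porous medium equation. These works concern energies, not trajectories.

For the local energy $\int\rho^2$, displacement convexity is due to McCann (1997). It explains convergence to the Barenblatt profile (Otto, 2001; see also Carrillo & Toscani, 2000). The actual t-SNE energy is not displacement convex and can have many critical points (Haridas & Murray, 2026). The entropy identity for first-order nonlocal flows goes back to Lions & Mas-Gallic (2001).

### 2.3 Accelerated flows

The differential equation for NAG is due to Su et al. (2016). The look-ahead term that we retain was studied by Attouch et al. (2016) and Shi et al. (2022). Chen et al. (2023) and Tang et al. (2026) prove accelerated rates over probability measures under geodesic convexity, which fails here. Our Lyapunov function has the customary form of an energy plus a cross term.

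## 3 The t-SNE algorithm and its flows

Let $(p_{ij})$ be symmetric nonnegative affinities with sum $1$ and $p_{ii}=0$. For $y_1,\dots,y_n\in\mathbb R^2$ put
$$w(x)=\frac1{1+|x|^2},\qquad q_{ij}=\frac{w(y_i-y_j)}{\sum_{k\ne l}w(y_k-y_l)},$$
$$F_i(y)=n\sum_{j\neq i}(q_{ij}-\alpha p_{ij})\,w(y_i-y_j)\,(y_i-y_j).$$
The embedding stage has $\alpha=1$, and then $F=-\frac n4\nabla\,\mathrm{KL}(P\|Q)$. Our results hold for any fixed $\alpha>0$.

Write the step size as $h=n\beta^2$, with $\beta>0$ fixed. GD is $y\leftarrow y+\beta^2F(y)$. Its flow, with $t=k\beta^2$, is
$$\dot y=F(y).\tag{1}$$

NAG is the iteration
$$y^{(k+1)}=x^{(k)}+\beta^2F(x^{(k)}),\qquad x^{(k)}=y^{(k)}+\tfrac{k-1}{k+2}\big(y^{(k)}-y^{(k-1)}\big).$$
With $v^{(k)}=(x^{(k)}-y^{(k)})/\beta$ and $t=k\beta$, it reads exactly
$$\frac{x^{(k+1)}-x^{(k)}}\beta=v^{(k+1)}+\beta F(x^{(k)}),\qquad\frac{v^{(k+1)}-v^{(k)}}\beta=-\frac3tv^{(k+1)}+F(x^{(k)}).$$
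Thus NAG is a semi-implicit Euler scheme for the high-resolution flow
$$\dot y=v+\beta F(y),\qquad\dot v=-\frac3tv+F(y).\tag{2}$$
Dropping the look-ahead term $\beta F$ and linearizing gives the equation of Iwasaki & Hino (2025). All our flows start at $t=1$.

## 4 Asymptotic behavior of the update equation

Each point receives a vector $z_i=(y_i,a_i)\in\mathbb R^4$. Its initial position is $y_i$. Its initial velocity, when NAG is used, is $\eta a_i$ for some $\eta>0$. As $n\to\infty$ we assume:

**(P1)** $\max_i\sum_jp_{ij}=O(1/n)$.

**(I1)** $\sum_{i,j}p_{ij}|z_i-z_j|^2\to0$.

**(I2)** The empirical law of the $z_i$ converges in the Wasserstein distance $W_2$ to the law of a square-integrable vector $(X_1,\Xi)$ with a bounded density on $\mathbb R^4$.

For example, let the data be i.i.d. with a bounded, compactly supported density on $\mathbb R^d$, $d\ge4$. Use affinities built from a fixed number of nearest neighbors, and let $z_i$ be a fixed rank-four linear image of the $i$-th datum. This models PCA initialization, with two further components supplying the velocity. Almost surely, (P1) holds because in-degrees are bounded (Stone, 1977), (I1) holds because neighbor distances tend to zero, and (I2) holds by the law of large numbers.

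Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of square-integrable random vectors in $\mathbb R^2$. A tilde denotes an independent copy. Define
$$Z=Z(X)=\mathbb E\,w(X-\tilde X),\qquad f_X(x)=\frac1Z\,\mathbb E\big[w(x-\tilde X)^2(x-\tilde X)\big],\qquad f=f_X(X).$$
The limit flows are
$$\dot X=f,\tag{3}$$
$$\dot X=V+\beta f,\qquad\dot V=-\frac3tV+f.\tag{4}$$

**Proposition 4.1.** *(Large-sample limit) The flows (3) and (4), started from $X_1$ and $V_1=\eta\Xi$, have unique global solutions. They have the form $X_t=\Phi_t(X_1,\Xi)$ with $\Phi_t$ Lipschitz. Under (P1), (I1) and (I2), the corresponding solutions of (1) and (2) satisfy, for each fixed $t$,*
$$\frac1n\sum_i|y_i(t)-\Phi_t(z_i)|^2\to0.$$
*The KL divergence, minus its value when all points coincide, tends to $\log Z(X_t)$. The same holds for GD followed by NAG.*

By symmetrization,
$$\langle f,U\rangle=\frac1{2Z}\,\mathbb E\big[w(X-\tilde X)^2(X-\tilde X)\cdot(U-\tilde U)\big].$$
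Hence
$$\frac d{dt}\log Z=-4\langle f,\dot X\rangle,\qquad2\langle f,X\rangle=1-b,\qquad b:=\frac{\mathbb E\,w(X-\tilde X)^2}Z\in(0,1].\tag{5}$$

## 5 Hidden convexity of the repulsion

The reference density is the Barenblatt profile
$$\nu(y)=\frac2{9\pi}(3-|y|^2)_+,\qquad\int|y|^2\nu=1,\qquad N_*:=\int\nu^2=\frac4{9\pi}.$$
Let $K$ be the set of random vectors $\zeta$ with $\mathbb E\varphi(\zeta)\le\int\varphi\,\nu$ for every convex $\varphi$. It is closed and convex, contains $0$, and lies in the unit ball.

Given $\xi$ and $\lambda\in(0,1)$, put $M=\|\xi\|^2$, $W=W_2(\operatorname{law}\xi,\nu)$ and
$$\Psi=\min_{\zeta\in K}\Big\{\tfrac12(M+1)-\langle\xi,\zeta\rangle+\tfrac\lambda2\|\zeta\|^2\Big\}.\tag{6}$$
From now on $\zeta$ is the minimizer, that is, the projection of $\xi/\lambda$ onto $K$. It is a Lipschitz substitute for the optimal transport of $\xi$ to $\nu$. Such projections in convex order were studied by Gozlan & Juillet (2020) and Alfonsi et al. (2020).

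### 5.1 A single scale

Let $\gamma_\sigma$ be the centered Gaussian density with covariance $\sigma I$, and let $\rho_\sigma(z)=\mathbb E\gamma_\sigma(z-\xi)$. The energy at scale $\sigma$ and its associated force are
$$N(\sigma)=\int\rho_\sigma^2=\mathbb E\gamma_{2\sigma}(\xi-\tilde\xi),\qquad B_\sigma(U)=-\tfrac12\,\mathbb E\big[\nabla\gamma_{2\sigma}(\xi-\tilde\xi)\cdot(U-\tilde U)\big].$$

**Proposition 5.1.** *(Convexity at one scale) There are absolute constants $\lambda_0,C>0$ such that, for all square-integrable $\xi$ and all $\lambda\le\lambda_0$, $\sigma>0$ and $0<s\le e^2$,*
$$B_\sigma(\zeta-\xi)\ge\tfrac12\big[(1+\log s)N(\sigma)-sN_*\big]-C\big[N(\kappa\sigma)-N(\sigma)\big]-C\lambda N(\sigma),$$
*where $\kappa=\lambda^2/(1+\lambda^2)$.*

The defect $N(\kappa\sigma)-N(\sigma)$ telescopes over scales. This is useful because the planar Cauchy kernel weights all logarithmic scales above its width almost equally.

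### 5.2 All scales

For a radius $\ell$, set
$$\xi=\frac X\ell,\qquad\omega(d\sigma)=e^{-1/(4\ell^2\sigma)}\frac{d\sigma}\sigma,\qquad\Lambda=\omega((0,1])=2\log\ell+O(1),\qquad\lambda=\Lambda^{-2}.$$
A subscript $\nu$ marks the value of a quantity when $\xi$ has law $\nu$. Define the excess energy, one quarter of its gradient in $\xi$, and a measure of clumping:
$$\Gamma=\log\frac Z{Z_\nu}+M-1,\qquad g=\frac\xi2-\ell f,\qquad D=\mathbb E\,(\operatorname{div}f_X)(X).$$
We have $D\ge0$ by (C.1) below. Finally, put
$$\mathcal F=\Psi+\min(\Gamma_+,1),\qquad\mathcal R=\Lambda^{-6/5}+\ell^{4/5}D.$$

**Theorem 5.2.** *(Hidden convexity) There is an absolute constant $C$ such that, for all $\ell\ge C$ and all square-integrable $X$:*

1. $\Gamma\ge-C(\Lambda^{-1/20}\Psi+\Lambda^{-6/5})$;
2. $\langle g,\xi-\zeta\rangle\ge\frac15\mathcal F-C\mathcal R$;
3. $b-b_\nu\le\frac C\Lambda(\mathcal F+\mathcal R)$.

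The next lemma controls $D$ along the flows. We write $\operatorname{ent}$ for differential entropy.

**Lemma 5.3.** *(Entropy production) Along (3) with initial data as in (I2), $\operatorname{ent}(X_t,\Xi)$ is nondecreasing and $\int_1^tD\le C\log(2t)$. Along (4), if $(X_1,V_1)$ is square integrable and has finite entropy, then*
$$\beta\int_1^tD\le C\log(2t+\|X_1\|)-\operatorname{ent}(X_1,V_1).$$
*The first constant depends only on the initial law. The second depends only on $\beta$ and an upper bound for $\|V_1\|$.*

This lemma is the reason for requiring $\beta>0$ and non-degenerate velocities.

## 6 Gradient flow with constant momentum coefficient

The small-step limit of MM with coefficient $m$ is $(1-m)\dot y=F(y)$, as in Iwasaki & Hino (2025). It is a time change of (1), so one theorem covers GD and MM.

**Theorem 6.1.** *(Convergence of the picture) Let $X_t$ solve (3) with initial data as in (I2). There is a random vector $\xi_\infty$ with law $\nu$ such that $X_t/\sqrt t\to\xi_\infty$ almost surely, and*
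$$\|X_t/\sqrt t-\xi_\infty\|\le C(\log t)^{-1/10}\qquad(t\ge2).$$
*The constant depends only on the initial law. Moreover $Z/Z_\nu\to1$, with $\ell=\sqrt t$.*

Some non-degeneracy is necessary, since a configuration on a line stays on that line.

## 7 Gradient flow with NAG

The radius is now defined by
$$\ddot\ell+\frac3t\dot\ell=\frac1{2\ell},\qquad\ell(1)=\ell_0\ge1,\qquad\dot\ell(1)=0.\tag{7}$$

**Lemma 7.1.** *The solution of (7) satisfies $0\le\dot\ell\le\frac12$ and $\max(\ell_0,t/3)\le\ell\le\ell_0+t/2$. Moreover $\ell(t)/t\to1/\sqrt6$.*

**Theorem 7.2.** *(Convergence of the accelerated picture) Let $\beta,\eta>0$. Let $X_t$ solve (4) from $(X_1,\eta\Xi)$, with $(X_1,\Xi)$ as in (I2), and let $\ell$ solve (7) with $\ell_0=1$. There is a random vector $\xi^{\rm N}_\infty$ with law $\nu$ such that $X_t/\ell(t)\to\xi^{\rm N}_\infty$ almost surely, and*
$$\|X_t/\ell(t)-\xi^{\rm N}_\infty\|\le C(\log t)^{-1/10}\qquad(t\ge2).$$
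*The constant depends only on $\beta$, $\eta$ and the initial law. Moreover $Z/Z_\nu\to1$.*

Our main result compares the positions produced by the two methods.

**Theorem 7.3.** *(Fast-forwarding) Let $\beta>0$, let $(X_1,\Xi)$ be as in (I2), and let $X^{\rm G}$ solve (3). There is a constant $C$, depending only on $\beta$ and the initial law, with the following property. Let*
$$\ell_0\ge C,\qquad\exp(-\ell_0^{1/10})\le\eta\le1/\log\ell_0.$$
*Let $X^{\rm N}$ solve (4), with its clock restarted at $1$, from the position $X^{\rm G}_{\ell_0^2}$ and the velocity $\eta\Xi$. Then, with $\ell$ given by (7),*
$$\sup_{t\ge1}\ \frac{\big\|X^{\rm N}_t-X^{\rm G}_{\ell(t)^2}\big\|}{\ell(t)}\le\frac C{(\log\ell_0)^{1/10}}.$$

Under (P1), (I1) and (I2), Proposition 4.1 transfers this to the t-SNE flows (1) and (2). For every $t\ge1$,
$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n\frac{\big|y^{\rm N}_i(t)-y^{\rm G}_i(\ell(t)^2)\big|^2}{\ell(t)^2}\le\frac{C^2}{(\log\ell_0)^{1/5}}.$$
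In particular, every group containing a fixed fraction of the data is drawn in nearly the same place by both methods. After $k$ NAG iterations $t=k\beta$, so the matching GD time is asymptotic to $k^2\beta^2/6$. This is $k^2/6$ GD iterations.

## 8 Stop timing

Appendix C shows that $Z_\nu\sim8\log\ell/(9\ell^2)$. By Theorems 6.1 and 7.2, the limiting objective therefore satisfies
$$\log Z=-2\log\ell+\log\log\ell+\log\tfrac89+o(1).$$
It never levels off, although the picture converges. In this regime the radius is a better guide for stopping: after radius $\ell$, the rescaled picture moves by only $O((\log\ell)^{-1/10})$.

## 9 Conclusion

In the large-sample limit, and under the stated conditions, the embedding stage has the asymptotic form $X_t\approx\ell(t)\xi_\infty$. Late acceleration changes the growth of $\ell$ from $\sqrt t$ to $t/\sqrt6$ and leaves $\xi_\infty$ almost unchanged.

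Three cases are not covered: NAG started exactly from rest or with $\beta=0$, the discrete iteration over unbounded times, and times that grow polynomially with $n$, where attraction can matter again.

# A Asymptotic behavior of the update equation

### A.1 Proof of Proposition 4.1

**Existence.** Jensen's inequality gives $1\ge Z\ge(1+2\|X\|^2)^{-1}$. The functions $w$ and $xw^2$ are bounded, together with all their derivatives. Hence $X\mapsto f$ is Lipschitz on bounded subsets of $L^2$, and unique local solutions exist.

Along (3), $\frac d{dt}\|X\|^2=1-b\le1$. Along (4), by (5),
$$\frac d{dt}\Big(\tfrac12\|V\|^2+\tfrac14\log Z\Big)=-\frac3t\|V\|^2-\beta\|f\|^2.$$
Put $r=\sup_{[1,t]}\|X\|$. It follows that $\sup_{[1,t]}\|V\|^2+\beta\int_1^t\|f\|^2\le C\log(e+r)$, and so $r\le\|X_1\|+Ct(1+\sqrt r)$. Therefore
$$\|X_t\|+\|V_t\|\le C(\|X_1\|+t^2),\tag{A.1}$$
where $C$ depends only on $\beta$ and a bound for $\|V_1\|$. Both flows are thus global.

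On bounded time intervals the field $f_{X_t}(\cdot)$ has bounded derivatives. Each point follows the ordinary differential equation defined by this field, whose flow maps are bi-Lipschitz diffeomorphisms. This gives $\Phi_t$.

**Convergence.** We use the coupling argument of Dobrushin (1979). Move each $z_i$ by these flow maps. Let $\Delta(t)$ be the root-mean-square distance of the resulting states from the true ones, including velocities for NAG.

By Cauchy–Schwarz and (P1), the mean square of the attractive part of $F_i$ is at most $C\sum p_{ij}|y_i(t)-y_j(t)|^2$. By (P1), (I1) and the Lipschitz bound,
$$\sum p_{ij}|y_i(t)-y_j(t)|^2\le C\Delta^2+o(1).\tag{A.2}$$

The repulsive part of $F_i$ is the field $f$ of the empirical law, with $Z-1/n$ in place of $Z$. By (I2), that law is within $\Delta+o(1)$ of the law of $X_t$ in $W_2$. While $\Delta$ is small, the repulsive part therefore differs from the limit force by at most $C\Delta+o(1)$ in root mean square.

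Gronwall's inequality gives $\Delta\to0$ on bounded intervals. The same argument continues across a switch from GD to NAG. Finally,
$$\mathrm{KL}=\sum p_{ij}\log p_{ij}+\sum p_{ij}\log(1+|y_i-y_j|^2)+\log\sum_{i\ne j}w(y_i-y_j),$$
and the middle term tends to zero by (A.2). ∎

# B Convexity at one scale

We write $\operatorname{Cov}(A,B)=\mathbb E[A\cdot B]-\mathbb EA\cdot\mathbb EB$. For a convex function $\psi$, let $\psi^*$ be its Legendre transform and let
$$\psi_\lambda(x)=\min_y\{\psi(y)+|x-y|^2/(2\lambda)\}$$
be its Moreau envelope. Recall that $\nabla\psi_\lambda$ is monotone and $1/\lambda$-Lipschitz, and that $\psi_\lambda^*=\psi^*+\frac\lambda2|\cdot|^2$. Also, $v=\nabla\psi_\lambda(x)$ if and only if $v\in\partial\psi(x-\lambda v)$.

### B.1 The projection

**Lemma B.1.** *On an enlarged probability space there is $Y$ with law $\nu$ and $\mathbb E[Y\mid\xi]=\zeta$. There is a finite convex $\psi$ with $Y\in\partial\psi(\xi-\lambda\zeta)$ almost surely, and $\zeta=\nabla\psi_\lambda(\xi)$. Moreover*
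$$\max(W^2,\|\xi-\zeta\|^2)\le2\Psi\le M+1,\qquad\langle\xi,\xi-\zeta\rangle\ge\Psi+\tfrac12(M-1-\lambda).\tag{B.1}$$

*Proof.* By Jensen's inequality, $\mathbb E[\zeta\mid\xi]$ lies in $K$ and does at least as well as $\zeta$ in (6). So $\zeta$ is a function of $\xi$. Strassen's theorem (Strassen, 1965) states that two laws in convex order admit a martingale coupling. It provides $Y$.

The optimality condition for (6) says that $\zeta$ maximizes $\langle\xi-\lambda\zeta,\cdot\rangle$ over $K$. For any other coupling of $\xi$ with a vector $Y_1$ of law $\nu$, we have $\mathbb E[Y_1\mid\xi]\in K$. Hence $(\xi-\lambda\zeta,Y)$ is an optimal coupling for the quadratic cost.

Such a coupling is supported on the subdifferential of a convex function (Villani, 2003, Chapter 2). The function can be taken Lipschitz because $Y$ is bounded. Conditioning on $\xi$ gives $\zeta\in\partial\psi(\xi-\lambda\zeta)$.

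Finally, (B.1) follows from $0\in K$ and the identities
$$2\Psi=\mathbb E|\xi-Y|^2+\lambda\|\zeta\|^2,\qquad2\langle\xi,\xi-\zeta\rangle=\mathbb E|\xi-Y|^2+M-1.\qquad∎$$

### B.2 A local entropy inequality

Fathi (2018) proved that $W_2^2(\mu_1,\mu_2)\le2\,\mathrm{KL}(\mu_1\|\gamma_1)+2\,\mathrm{KL}(\mu_2\|\gamma_1)$ whenever $\mu_1$ is centered. Expanding both sides gives, for square-integrable planar vectors with $\mathbb EA=0$,
$$\max_{\text{couplings}}\mathbb E[A\cdot B]\ge\operatorname{ent}(A)+\operatorname{ent}(B)-2\log2\pi.\tag{B.2}$$

**Lemma B.2.** *There are absolute constants $\lambda_0,\chi_0,C>0$ with the following property. Let $\lambda\le\lambda_0$. Let $G$ be square integrable, and let $Y$ be bounded with a bounded density. Suppose that $\zeta=\mathbb E[Y\mid G]$ and $Y\in\partial\psi(G-\lambda\zeta)$ for a finite convex $\psi$.*

*Let $G_\lambda$ be $G$ plus an independent centered Gaussian of covariance $\lambda^2I$. Let $\chi^2$ be the chi-square divergence of its law from $\gamma_{1+\lambda^2}$. If $\chi\le\chi_0$ and $\operatorname{Cov}(G,Y)\le10$, then*
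$$\operatorname{Cov}(G,Y)\ge\operatorname{ent}(G_\lambda)+\operatorname{ent}(Y)-2\log2\pi-C\lambda.$$

*Proof.* Since $|\mathbb EG|\le C\chi$, we may center $G$ and shift $\psi$ accordingly. Then $G_\lambda$ has bounded second moment and is within $\chi_0$ in total variation of a translate of $\gamma_{1+\lambda^2}$ by at most $1$.

Put $v=\nabla\psi_\lambda(0)$. Replace $Y$ by $Y-v$, and replace $\psi(x)$ by $\psi(x-\lambda v)-v\cdot x$ plus a constant. We may then assume $\psi\ge\psi(0)=0$. Consequently $\psi_\lambda\ge0$ and $\psi^*\ge\psi^*(0)=0$.

Fenchel's equality and the smoothness of $\psi_\lambda$ give
$$\begin{aligned}\operatorname{Cov}(G,Y)&=\mathbb E\psi(G-\lambda\zeta)+\lambda\,\mathbb E|\zeta|^2+\mathbb E\psi^*(Y)\\&\ge\mathbb E\psi_\lambda(G)+\mathbb E\psi^*(Y)\\&\ge\mathbb E\psi_\lambda(G_\lambda)-\lambda+\mathbb E\psi^*(Y).\end{aligned}\tag{B.3}$$
In particular $\mathbb E\psi_\lambda(G_\lambda)\le11$.

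Fix three unit discs such that every triangle with one vertex in each contains $\{|x|\le3\}$. For small $\chi_0$, each disc has $G_\lambda$-probability bounded below. Each therefore contains a point where $\psi_\lambda\le C_1$, with $C_1$ absolute. By convexity $\psi_\lambda\le C_1$ on $\{|x|\le3\}$, so
$$\psi^*(y)+\tfrac\lambda2|y|^2\ge3|y|-C_1.$$
If $\lambda\le2/C_1$, this gives $\psi^*(y)\ge|y|$ on the circle $|y|=C_1$. By convexity the same holds outside the circle. Hence
$$\int e^{-\psi^*}\le\int e^{-\psi_\lambda^*}+\frac\lambda2\int|y|^2e^{-\psi^*}\le\int e^{-\psi_\lambda^*}+C\lambda.$$

Apply (B.2) with $A=G_\lambda$ and with $B$ of density proportional to $e^{-\psi^*_\lambda}$. Using $A\cdot B\le\psi_\lambda(A)+\psi_\lambda^*(B)$, we get
$$\log\int e^{-\psi_\lambda^*}\le J:=\mathbb E\psi_\lambda(G_\lambda)-\operatorname{ent}(G_\lambda)+2\log2\pi.$$
The second-moment bound gives $J\ge-C$, so $\log\int e^{-\psi^*}\le J+C\lambda$. Gibbs' inequality now yields $\operatorname{ent}(Y)\le\mathbb E\psi^*(Y)+J+C\lambda$. Combining this with (B.3) proves the lemma. ∎

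### B.3 Proof of Proposition 5.1

Write $\rho=\rho_\sigma(z)$. For each $z$, tilt the probability by the density $\gamma_\sigma(z-\xi)/\rho$, as in Gaussian localization (Eldan, 2013). A subscript $z$ refers to the tilted probability. From $\gamma_{2\sigma}=\gamma_\sigma*\gamma_\sigma$ and the heat equation,
$$B_\sigma(U)=\int\rho^2\,\frac{\operatorname{Cov}_z(\xi,U)}{2\sigma}\,dz,\qquad B_\sigma(\xi)=N+\sigma N',\qquad N'=-\int|\nabla\rho_\sigma|^2.\tag{B.4}$$

Put $G=(\xi-z)/\sqrt\sigma$, $q=\mathbb E_z|G|^2-2$ and $r=\mathbb E_z\nu(Y)$. Let $\chi=\chi(z)$ be as in Lemma B.2. Cauchy–Schwarz gives $|q|\le C\chi$, and we may assume that $|q|\le1$ when $\chi\le\chi_0$. We have three identities:
$$\int\rho r=N_*,\qquad\int\rho^2q=\sigma N',\qquad\int\rho^2\chi^2=N(\kappa\sigma)-N(\sigma).\tag{B.5}$$
The first is Fubini's theorem. The second follows from $\rho q=\sigma\Delta\rho$. For the third, multiplying the two Gaussians shows that the tilted density of $G_\lambda$ at $u$ is
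$$\gamma_{1+\lambda^2}(u)\,\rho_{\kappa\sigma}\Big(z+\frac{\sqrt\sigma\,u}{1+\lambda^2}\Big)\Big/\rho.$$
Hence $\int\rho^2(1+\chi^2)\,dz=N(\kappa\sigma)$.

The relative entropy of the tilt is $-\log(2\pi\sigma\rho)-1-q/2$. By data processing, it bounds the relative entropy of the tilted law of $Y$ with respect to $\nu$. Together with $\mathbb E_z\log\nu(Y)\le\log r$, this gives
$$\operatorname{ent}_z(Y/\sqrt\sigma)\ge\log(2\pi\rho/r)+1+q/2.$$
When $\chi\le\chi_0$, the bound $\mathrm{KL}\le\chi^2$ gives
$$\operatorname{ent}_z(G_\lambda)\ge\log2\pi+1+q/2-\chi^2-\lambda.$$

By Lemma B.1, the pair $(G,Y/\sqrt\sigma)$ has the structure required in Lemma B.2 under the tilted probability. We claim that, for every $z$,
$$\frac{\operatorname{Cov}_z(\xi,\zeta)}\sigma\ge2+q+\Big(1+\log s-\frac{sr}\rho\Big)-C\chi^2-C\lambda.\tag{B.6}$$
There are three cases.

- If $\chi\le\chi_0$ and the left side is at most $10$, use Lemma B.2 and $\log(\rho/r)\ge1+\log s-sr/\rho$.
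- If $\chi\le\chi_0$ and the left side exceeds $10$, note that the right side is at most $6$.
- If $\chi>\chi_0$, the right side is negative for large $C$. The left side is nonnegative because $\zeta$ is a monotone function of $\xi$.

Multiply (B.6) by $\rho^2/2$, integrate using (B.5), and subtract $B_\sigma(\xi)\le N+\frac12\sigma N'$. ∎

# C Convexity over all scales

### C.1 Proof of Theorem 5.2

Throughout, $\ell$ exceeds a large absolute constant. We have $\ell^2w(\ell x)=\pi\int\gamma_{2\sigma}(x)\,\omega(d\sigma)$. With $\mathcal Z=\ell^2Z/\pi$, this gives
$$\begin{gathered}\mathcal Z=\int N\,d\omega,\qquad2\ell\langle f,U\rangle=\frac1{\mathcal Z}\int B_\sigma(U)\,d\omega,\\ b\,\mathcal Z=\int\sigma|N'|\,d\omega,\qquad2\ell^2D\,\mathcal Z=\int|N'|\,d\omega.\end{gathered}\tag{C.1}$$
The functions $N$ and $|N'|$ are nonincreasing, and $\sigma N$ is nondecreasing. Also $0\le N_*-N_\nu(\sigma)\le C\sigma$ and $N_\nu(\sigma)\le C/\sigma$. Hence $\mathcal Z_\nu=\Lambda N_*+O(1)$.

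Set
$$\sigma_0=\ell^{-2}\Lambda^{-1/2},\qquad\sigma_1=\ell^{-3/2},\qquad\sigma_2=\Lambda^{-1/4},\qquad\vartheta=\log(\mathcal Z/\mathcal Z_\nu),$$
$$\varepsilon=\Lambda^{-1}\big(\sigma_2+\sigma_2^{-3/2}\sqrt\Psi\big)\le2\Lambda^{-6/5}+\Lambda^{-1/20}\Psi.$$
Since $\omega((0,\sigma_1])\ge\Lambda/5$, we have $N(\sigma_1)\le5\mathcal Z/\Lambda$.

**Step 1: a lower bound for the energy.** A density $\rho$ with second moment $1$ satisfies
$$\int\rho^2\ge2\int\rho\nu-N_*\ge N_*\int(3-|y|^2)\rho-N_*=N_*.$$
By scaling, $N(\sigma)\ge N_*/(M+2\sigma)$.

Put $\hat M=\max(M,\frac14)$, so that $\log\hat M\le M-1$ and $1/\hat M-1\le8W$. For $\sigma\le\sigma_2$ we get $N(\sigma)\ge N_*/\hat M-C\sigma$. For $\sigma>\sigma_2$ we use the Lipschitz bound on $\gamma_{2\sigma}$:
$$|N(\sigma)-N_\nu(\sigma)|\le C\sigma^{-3/2}W.\tag{C.2}$$
It gives $N\ge N_\nu/\hat M-CW(\sigma^{-1}+\sigma^{-3/2})$. Let $a=(N(\sigma_1)-N_*/\hat M)_+$. For $\sigma\le\sigma_1$, monotonicity lets us add $a$ to the first lower bound. Integrating,
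$$\mathcal Z\ge\mathcal Z_\nu/\hat M+\Lambda a/5-C\Lambda\varepsilon.\tag{C.3}$$

If $M\le4$, then $\varepsilon$ is small by (B.1), and (C.3) gives $\Gamma\ge\log(\hat Me^\vartheta)\ge-C\varepsilon$. If $M>4$, then $\mathcal Z\ge\Lambda N_*/(M+2)$ gives $\Gamma>0$. In both cases
$$\Gamma\ge-C\varepsilon.\tag{C.4}$$
This proves part 1.

**Step 2: large $D$.** Put $I=2\ell\langle f,\zeta-\xi\rangle$. By (B.1),
$$\langle g,\xi-\zeta\rangle\ge\tfrac12\Psi+\tfrac14(M-1-\lambda)+\tfrac12I.\tag{C.5}$$
Since $B_\sigma(\zeta)\ge0$ and $B_\sigma(\xi)\le N$, we always have $I\ge-1$. If $D>\ell^{-3/4}$, then $\mathcal R\ge\ell^{1/20}\ge\Lambda$, and parts 2 and 3 follow at once. Assume from now on that $D\le\ell^{-3/4}$.

**Step 3: fine scales.** We have $\omega([\sigma_0/4,\sigma_0/2])\ge e^{-\sqrt\Lambda}\log2$. So (C.1) gives $|N'(\sigma_0/2)|\le\ell^{4/3}\mathcal Z$. Hence
$$N(\sigma_0)-N(\sigma_1)\le\ell^{-1/6}\mathcal Z,\qquad\int_0^{\sigma_0}N\,d\omega\le4\ell^2\sigma_0N(\sigma_0)e^{-\sqrt\Lambda/4}\le\Lambda^{-3}\mathcal Z.\tag{C.6}$$
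The second bound uses the monotonicity of $\sigma N$. Since $\sigma|N'|\le N$, we also get
$$b\le N(\sigma_0)/\mathcal Z+\Lambda^{-3}\le N(\sigma_1)/\mathcal Z+2\Lambda^{-3}\le C/\Lambda.\tag{C.7}$$

Write $\zeta-\xi=U(\xi)$, where $U=\nabla\psi_\lambda-\mathrm{id}$ is $\Lambda^2$-Lipschitz. Then
$$\partial_\sigma B_\sigma(U)=-\tfrac12\int\mathbb E\Big[\Delta\gamma_\sigma(z-\tilde\xi)\,\nabla\gamma_\sigma(\xi-z)\cdot\big(U(\xi)-U(\tilde\xi)\big)\Big]dz.$$
Split the last factor as $(U(\xi)-U(z))+(U(z)-U(\tilde\xi))$ and use independence. We have $|x||\nabla\gamma_\sigma|+\sqrt\sigma\,|x||\Delta\gamma_\sigma|\le C\gamma_{2\sigma}$. Cauchy–Schwarz and Plancherel's theorem then give
$$|\partial_\sigma B_\sigma(U)|\le C\Lambda^2\int\rho_{2\sigma}\big(|\Delta\rho_\sigma|+\sigma^{-1/2}|\nabla\rho_\sigma|\big)\le C\Lambda^2\sqrt{N(\sigma)\,|N'(\sigma/2)|/\sigma}.$$
Therefore
$$|B_\sigma(U)-B_{\sigma_1}(U)|\le C\Lambda^2\ell^{-1/12}\mathcal Z\qquad(\sigma_0\le\sigma\le\sigma_1).\tag{C.8}$$

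**Step 4: proof of part 3.** If $\vartheta<-2$, then (C.4) forces $M\ge2$. So $\Psi$ is bounded below by a positive constant, and (C.7) suffices.

If $\vartheta\ge-2$, then $\mathcal Z\ge c\Lambda$. Divide (C.3) by $\mathcal Z$ and use $\mathcal Z_\nu/(\hat M\mathcal Z)\ge e^{-\Gamma}$. We obtain
$$\frac{\mathcal Z_\nu}{\hat M\mathcal Z}\le1+C\varepsilon,\qquad\frac a{\mathcal Z}\le\frac C\Lambda\big(\min(\Gamma_+,1)+\varepsilon\big).\tag{C.9}$$
With (C.7), this gives
$$b\le\frac{N_*}{\mathcal Z_\nu}+\frac C\Lambda\big(\min(\Gamma_+,1)+\varepsilon\big).$$
On the other hand, (C.1) gives $b_\nu\mathcal Z_\nu\ge e^{-1/(4\sqrt\ell)}N_\nu(\sigma_1)\ge N_*-C\ell^{-1/2}$. Part 3 follows.

**Step 5: proof of part 2.** We show that
$$I\ge\tfrac12\min(\vartheta,2)-C\varepsilon-\frac{C\log\Lambda}\Lambda\big(\min(\Gamma_+,1)+\sigma_2\big).\tag{C.10}$$
For $\vartheta<-2$ this follows from $I\ge-1$. Otherwise put
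$$s=e^{\min(\vartheta,2)},\qquad T(\sigma)=\tfrac12\big[(1+\log s)N(\sigma)-sN_\nu(\sigma)\big].$$
Then $\int T\,d\omega\ge\frac12\mathcal Z\log s$. We bound $\int(T-B_\sigma(U))\,d\omega$ from above on four ranges.

- On $(0,\sigma_0)$ the integrand is at most $3N$. By (C.6), the contribution is at most $3\Lambda^{-3}\mathcal Z$.
- On $[\sigma_0,\sigma_1]$, replace $\sigma$ by $\sigma_1$ using (C.6) and (C.8), and apply Proposition 5.1 at $\sigma_1$. Since $\kappa\sigma_1\ge\sigma_0$ and $N(\sigma_1)\le5\mathcal Z/\Lambda$, the contribution is at most $C\lambda\mathcal Z$.
- On $[\sigma_1,\sigma_2]$, apply Proposition 5.1 and the telescoping bound
$$\int_{\sigma_1}^{\sigma_2}\big[N(\kappa\sigma)-N(\sigma)\big]\frac{d\sigma}\sigma\le\log\frac1\kappa\,\big[N(\sigma_0)-N(\sigma_2)\big].$$
By Step 1 and (C.6), the last bracket is at most $a+C\sigma_2+\ell^{-1/6}\mathcal Z$. The contribution is at most $C\lambda\mathcal Z+C(a+\sigma_2)\log\Lambda$.
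- On $(\sigma_2,\infty)$, use $T\le\frac s2(N-N_\nu)$, (C.2), and $|B_\sigma(U)|\le C\sigma^{-3/2}\|\zeta-\xi\|$. The contribution is at most $C\sigma_2^{-3/2}\sqrt\Psi$.

Dividing by $\mathcal Z\ge c\Lambda$ and using (C.9) proves (C.10).

Insert (C.10) in (C.5), and note that
$$M-1+\min(\vartheta,2)\ge\min(\Gamma,1)\ge\min(\Gamma_+,1)-C\varepsilon.$$
For large $\ell$, the errors proportional to $\Psi$ and $\min(\Gamma_+,1)$ are absorbed. The remaining errors are $O(\Lambda^{-6/5})$. ∎

### C.2 Proof of Lemma 5.3

A bounded density with finite second moment has finite entropy. Liouville's formula, applied to the flow maps of Appendix A, gives for (3) and (4) respectively
$$\frac d{dt}\operatorname{ent}(X_t,\Xi)=D\ge0,\qquad\frac d{dt}\operatorname{ent}(X_t,V_t)=\beta D-\frac6t.$$
A law on $\mathbb R^4$ with second moment $m$ has entropy at most $2\log(\pi em/2)$. Integrate in time and apply the moment bounds of Appendix A. ∎

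# D Convergence of the flows

### D.1 Proof of Lemma 7.1

Equation (7) gives $t^3\dot\ell=\int_1^ts^3/(2\ell(s))\,ds$. So $\ell$ increases, and $t^3\dot\ell\ge(t^4-1)/(8\ell)$. Integrating,
$$\ell^2\ge\ell_0^2+(t^2-2)/8\ge t^2/8.$$
Substituting this in the integral gives $\dot\ell\le\sqrt2/3<\frac12$.

In the time $\log t$, the ratio $r=\ell/t$ solves $r''+4r'+3r=1/(2r)$. This is damped motion in the strictly convex, coercive potential $\frac32r^2-\frac12\log r$. Hence $r$ tends to its minimizer $1/\sqrt6$. ∎

### D.2 The Lyapunov function

Here $\ell$ is large, and constants depend only on $\beta$. We use $\xi,\zeta,\Psi,\Gamma$ from Section 5, with the radius $\ell(t)$. From (5) and $d\log Z_\nu/d\log\ell=-2(1-b_\nu)$,
$$\dot\Gamma=4\langle g,\dot\xi\rangle+2\frac{\dot\ell}\ell(b-b_\nu).\tag{D.1}$$

The projection $\zeta(t)$ is locally Lipschitz in $t$, hence differentiable almost everywhere. Since $\lambda$ is nonincreasing, the envelope theorem applied to (6) gives the first inequality below. The second is the monotonicity of the normal cone of $K$:
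$$\dot\Psi\le\langle\xi-\zeta,\dot\xi\rangle,\qquad\Big\langle\dot\zeta,\frac d{dt}(\xi-\lambda\zeta)\Big\rangle\ge0.\tag{D.2}$$

**NAG.** Let a prime denote $\ell\,d/dt$, and put $u=V-\dot\ell\,\xi$. Equations (4) and (7) become
$$\xi'=u+\beta f,\qquad u'=-\frac{3\ell}tu-g-\dot\ell\,\xi'.$$
Define
$$\mathcal H=\tfrac12\|u\|^2+\tfrac14\Gamma,\qquad Q=\|u\|^2+\tfrac12\beta\ell\|f\|^2.$$
Then $\|\xi'\|^2\le2Q$. By (D.1),
$$\mathcal H'=-\frac{3\ell}t\|u\|^2-\dot\ell\langle u,u+\beta f\rangle+\beta\langle g,f\rangle+\frac{\dot\ell}2(b-b_\nu).$$
We have $3\ell/t\ge1$. The second term is at most $\frac14\beta\ell\|f\|^2$. The third is at most $\beta M/(4\ell)-\frac34\beta\ell\|f\|^2$, where $M\le2+4\Psi$. Part 3 of Theorem 5.2 therefore gives
$$\mathcal H'\le-Q+\frac C\Lambda(\mathcal F+\mathcal R).\tag{D.3}$$

By (D.2), $\Psi'\le2\sqrt{\Psi Q}$. Also, since $|\lambda'|\le2\Lambda^{-3}$,
$$-\langle\zeta',u\rangle\le-\lambda\|\zeta'\|^2+\langle\zeta',\beta f-\lambda'\zeta\rangle\le\frac{\beta^2\|f\|^2+(\lambda')^2}{2\lambda}\le Q+C\Lambda^{-4}.$$
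For $t\ge\ell_0$ we have $3\ell/t\le9/2$. Part 2 of Theorem 5.2 then yields
$$\begin{aligned}\big(\Psi+\langle\xi-\zeta,u\rangle\big)'&\le CQ+C\sqrt{\Psi Q}-\langle g,\xi-\zeta\rangle+C\Lambda^{-4}\\&\le C_2Q-\tfrac1{10}\mathcal F+C\mathcal R.\end{aligned}\tag{D.4}$$

**GD.** Let $\ell=\sqrt t$, and let a prime denote $t\,d/dt$. Then $\xi'=-g$. Put $u=0$, $\mathcal H=\Gamma/4$ and $Q=\|\xi'\|^2$. Inequalities (D.3) and (D.4) follow directly from (D.1), (D.2) and Theorem 5.2.

**Both flows.** Fix $\delta=\min(\frac14,\frac1{2C_2})$ and set
$$\mathcal E=\mathcal H+\delta\big(\Psi+\langle\xi-\zeta,u\rangle\big)+C_3\Lambda^{-6/5}.$$
We have $|\langle\xi-\zeta,u\rangle|\le\frac12\Psi+\|u\|^2$. By part 1 of Theorem 5.2, for large $C_3$ and $\ell$, the function $\mathcal E$ is bounded above and below by positive multiples of
$$\mathcal S=\|u\|^2+\Psi+|\Gamma|+\Lambda^{-6/5}.$$

Let $\tau=\log t$. For GD, and for NAG when $t\ge\ell_0$, the prime is a multiple of $d/d\tau$ by a factor in $[\frac13,\frac32]$. Moreover $\Lambda$ is comparable to $\tau$. Thus (D.3) and (D.4) give
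$$\frac{d\mathcal E}{d\tau}\le-c\min(\mathcal E,1)+C\mathcal R,\tag{D.5}$$
$$\frac{d\mathcal H}{d\tau}\le-c\Big\|\frac{d\xi}{d\tau}\Big\|^2+\frac C\tau(\mathcal E+\mathcal R),\qquad|\mathcal H|\le C\mathcal E.\tag{D.6}$$

### D.3 Proof of Theorems 6.1 and 7.2

Lemma 5.3 implies
$$\int_1^tD\le C\ell(t)^{1/10}.\tag{D.7}$$
Since $\ell\le3t/2$, it follows that
$$\int_\tau^{\tau+1}\mathcal R\,d\tau\le C\tau^{-6/5}+Ce^{-\tau/10}\le C\tau^{-6/5}.\tag{D.8}$$

There are arbitrarily large $\tau_1$ with $\mathcal E(\tau_1)\le\frac12$, since otherwise (D.5) would drive $\mathcal E$ below zero. After such a time, as long as $\mathcal E\le1$, inequalities (D.5) and (D.8) give
$$\mathcal E(\tau)\le e^{-c(\tau-\tau_1)}\mathcal E(\tau_1)+C\tau^{-6/5}.\tag{D.9}$$
For large $\tau_1$ the right side stays below $1$. So (D.9) holds for all $\tau\ge\tau_1$, and $\mathcal S\le C\tau^{-6/5}$.

Integrate (D.6) over $[\tau,2\tau]$ and apply Cauchy–Schwarz:
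$$\int_\tau^{2\tau}\Big\|\frac{d\xi}{d\tau}\Big\|^2\le C\tau^{-6/5},\qquad\int_\tau^{2\tau}\Big\|\frac{d\xi}{d\tau}\Big\|\le C\tau^{-1/10}.$$
Summing over dyadic intervals gives
$$\int_\tau^\infty\Big\|\frac{d\xi}{d\tau}\Big\|\le C\tau^{-1/10}.\tag{D.10}$$
Hence $\xi$ converges in $L^2$ at the stated rate. By Fubini's theorem almost every path has finite length, so it also converges almost surely.

Since $W^2\le2\Psi\to0$, the limit has law $\nu$. Finally, $\Gamma\to0$ and $M\to1$ give $Z/Z_\nu\to1$. ∎

### D.4 Proof of Theorem 7.3

All constants below are independent of $\ell_0$ and $\eta$. Put $\tau_0=\log\ell_0$ and $\xi_0=X^{\rm G}_{\ell_0^2}/\ell_0$. At the switch $u=\eta\Xi$, so Appendix D.3 and $\eta\le1/\tau_0$ give $\mathcal S\le C\tau_0^{-6/5}$.

By Lemma 5.3, the entropy of the initial state of NAG is at least
$$\operatorname{ent}(X_1,\Xi)+2\log\eta\ge-C-2\ell_0^{1/10}.$$
The initial position has norm at most $C\ell_0$. Hence (D.7) holds along NAG with a uniform constant.

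**The interval $1\le t\le\ell_0$.** Here $\ell_0\le\ell\le\frac32\ell_0$, so
$$\int\frac{dt}\ell\le1,\qquad\int\mathcal R\,\frac{dt}\ell\le C\tau_0^{-6/5}.$$
The function $\mathcal E_0=\mathcal H+\Psi+C_3\Lambda^{-6/5}$ is comparable to $\mathcal S$. Inequality (D.3) holds on this interval, and with $\Psi'\le2\sqrt{\Psi Q}$ it gives $\mathcal E_0'\le C\mathcal E_0+C\mathcal R$. By Gronwall's inequality, $\mathcal S\le C\tau_0^{-6/5}$ throughout the interval.

Integrating (D.3) now gives $\int Q\,dt/\ell\le C\tau_0^{-6/5}$. By Cauchy–Schwarz, $\xi$ moves by at most $C\tau_0^{-3/5}$ on this interval.

**The interval $t\ge\ell_0$.** Inequalities (D.5), (D.6) and (D.8) apply, and (D.9) holds with $\tau_1=\tau_0$. Since
$$e^{-c(\tau-\tau_0)}\tau_0^{-6/5}\le C\tau^{-6/5},$$
we obtain (D.10) for all $\tau\ge\tau_0$ with a uniform constant.

Together the two intervals give, for all $t\ge1$,
$$\|X^{\rm N}_t/\ell(t)-\xi_0\|\le C\tau_0^{-1/10}.$$
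Since $\ell(t)\ge\ell_0$, Theorem 6.1 gives the same bound for $\|X^{\rm G}_{\ell(t)^2}/\ell(t)-\xi_0\|$. The triangle inequality completes the proof. ∎
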